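# Nested Group Knowing How Can Require Exponentially Many Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncertainty-based logic of knowing how has polynomial-size models and an NP-complete satisfiability problem. We study how far these results extend to groups, built by nesting the intersection (distributed knowing how) and the join (common knowing how) of the agents' relations between plans. With three agents, we give satisfiable formulas with $O(n)$ distinct subexpressions and length $O(n\log n)$ whose models all have at least $2^n$ plans. When all agents have the same plans available, this is optimal in the number of subexpressions, up to a constant in the exponent. Polynomial models do exist for two agents, or without nesting. Despite the lower bound, satisfiability is NP-complete for every fixed set of agents. If the agents are part of the input, it is ExpTime-complete in general and NP-complete when they have the same plans available.

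## 1 Introduction

In epistemic logic, an agent's uncertainty is an equivalence relation, and notions of group knowledge come from operations on these relations [7]. Intersection gives distributed knowledge, and the transitive closure of the union gives common knowledge. The operations can be nested. Baltag and Smets [4] consider what is common knowledge among several teams, each of which pools its information. Shi [15] allows arbitrary nesting, so that a group is a lattice term.

A different line of work concerns *knowing how*. In Wang's logic [16], $\mathsf{Kh}(\psi,\chi)$ says that some plan reliably turns $\psi$-states into $\chi$-states. Areces, Fervari, Saravia and Velázquez-Quesada [1, 2] refine this by giving each agent a set of available plans, which we call her *repertoire*, and an equivalence relation on it. She knows how only if all the plans in one of her classes succeed. They prove that satisfiability is in NP by selecting a model of polynomial size and checking it in polynomial time. Wang's logic has since been shown to have polynomial models and the same complexity [3].

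Distributed and common knowing how are proposed in [1, 2] as further work. Group know-how has been studied in other frameworks [11, 12], where a group benefits from combining its members' actions. Here a group combines their uncertainty about plans. We apply the two standard operations to the relations of [1], so that every group becomes an agent in the sense of that paper. The modalities remain global and model checking remains polynomial, so one might expect the selection argument to carry over. We show that it cannot.

**Our contributions.** The *size* of a formula is its number of distinct subexpressions.

1. With three agents, satisfiable formulas of size $O(n)$ and length $O(n\log n)$ can require $2^n$ plans (Theorem 2). Over models with a shared repertoire, $2^{O(n)}$ plans suffice for formulas of size $n$ (Theorem 1).
2. Three agents and nesting are both needed for this. Without either one, polynomial models exist (Theorem 3).
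3. Satisfiability is nevertheless NP-complete for each fixed set of agents, with arbitrary repertoires (Theorem 4).
4. With the agents as part of the input, satisfiability is ExpTime-complete (Theorem 5). It is NP-complete if the repertoire is shared (Theorem 1) or the groups are not nested (Theorem 3).

Two ideas come from Jónsson's work on representing lattices by equivalence relations [9]. He showed that very short paths witnessing joins force the modular law. Our lower bound turns that argument into a doubling step that can be iterated. Our model constructions adapt his method of adding a fresh path for each join. Sachs [14] proved that every non-trivial lattice identity fails in some finite partition lattice. As a by-product we determine how large that lattice may have to be (Corollary 1). We know of no earlier exponential lower bound for this question.

**Outline.** Section 2 defines the logic and reduces satisfiability to a problem about equivalence relations. Sections 3.1–3.3 bound the number of plans, and Section 3.4 treats complexity. Section 4 lists what remains open.

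## 2 A logic of knowing how for groups

**Syntax and semantics.** Fix a countable set of propositional letters, a denumerable set $\mathsf{Act}$ of actions, and a finite non-empty set $\mathsf{Agt}$ of agents.

**Definition 1.** *Groups* (also called *terms*) and *formulas* are given by
$$t::= i\mid t\sqcap t\mid t\sqcup t,\qquad \varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid \mathsf{Kh}_t(\varphi,\varphi),$$
with $i\in\mathsf{Agt}$. A group is *flat* if it uses at most one of the two operations. The *size* $\|\varphi\|$ is the number of distinct subformulas and subterms of $\varphi$. Its *length* is its number of symbols.

Our upper bounds on complexity allow subexpressions to be shared in the input. Our lower bounds do not need this.

**Definition 2 (Models).** A *model* is a tuple $\langle W,R,\sim,V\rangle$. Here $W$ is a non-empty set of states, $R_a\subseteq W\times W$ for $a\in\mathsf{Act}$, and $V$ is a valuation. Each $\sim_i$ is an equivalence relation on a repertoire $P_i\subseteq\mathsf{Act}^*$, and we require $\bigcap_iP_i\neq\varnothing$. The *plans of the model* are the elements of $\bigcup_i P_i$. The repertoire is *shared* if all the $P_i$ are equal.

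This is the definition of [1], except that we ask for a common plan so that no group has an empty repertoire. For individual agents this changes nothing. One can always give everybody a new singleton class containing an action that is nowhere executable.

Let $\sim_{u\sqcap v}$ be the intersection of $\sim_u$ and $\sim_v$, and let $\sim_{u\sqcup v}$ be the transitive closure of their union. These are equivalence relations on $P_{u\sqcap v}:=P_u\cap P_v$ and $P_{u\sqcup v}:=P_u\cup P_v$. The classes of $\sim_t$ are the *$t$-classes*.

**Definition 3 (Knowing how).** A plan is *strongly executable* at a state if each of its unfinished executions from that state can be continued with its next action. The formula $\mathsf{Kh}_t(\psi,\chi)$ is true, at all states, iff there is a $t$-class $\pi$ such that every plan in $\pi$

1. is strongly executable at all $\psi$-states, and
2. leads from $\psi$-states only to $\chi$-states.

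We call $\pi$ a *witness*. Letters and connectives have their usual meaning.

Thus $i\sqcap j$ considers the plans that both agents have, and tells two of them apart if either agent can. The group $i\sqcup j$ needs a set of successful plans that is closed under the confusions of both agents.

Write $u\le v$ if this inequality holds in all lattices, with agents read as variables. The symmetric and transitive relations on a set form a lattice under our two operations. Hence $u\le v$ implies ${\sim_u}\subseteq{\sim_v}$.

**Separation problems.** States play a small role in satisfiability, and we now remove them.

**Definition 4.** A *frame* is a countable set $X$ of points with an equivalence relation $\sim_i$ on a possibly empty set $P_i\subseteq X$, for each agent $i$. It is *total* if every $P_i$ is $X$. Groups are interpreted as above. A *separation problem* $(t,N)$ consists of a group $t$ and a finite set $N$ of groups. A frame *solves* it if some $t$-class, called a *solving class*, includes no $s$-class with $s\in N$.

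The plans of a model form a frame. Put
$$\mathrm{Sep}(t,N):=\mathsf{Kh}_t(\top,\top)\wedge\bigwedge_{s\in N}\neg\mathsf{Kh}_s(\top,\top).$$

**Proposition 1.** *The frame of any model of $\mathrm{Sep}(t,N)$ solves $(t,N)$. If $(t,N)$ has a solution, then $\mathrm{Sep}(t,N)$ is satisfiable. A total solution with $m$ points gives a one-state model with a shared repertoire of $m$ plans.*

*Proof.* An $s$-class included in a witness for $\mathsf{Kh}_t(\top,\top)$ is a witness for $\mathsf{Kh}_s(\top,\top)$. This gives the first claim.

For the others, identify the points with actions and take a single state. The actions in the solving class loop on that state, and all others have the empty relation. If the frame is not total, add a common non-executable action as above. ∎

For a general formula $\varphi$, take a set $W$ of valuations of its letters and a set $K$ of its $\mathsf{Kh}$-subformulas. For a subformula $\chi$, let $[\chi]\subseteq W$ be its extension when exactly the $\mathsf{Kh}$-subformulas in $K$ are taken to be true. Call $\kappa=\mathsf{Kh}_t(\psi,\chi)\in K$ *active* if $[\psi]\ne\varnothing$. The *problem of $\kappa$* is $(t,N_\kappa)$, where
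$$N_\kappa:=\{s\mid \text{some subformula }\mathsf{Kh}_s(\psi',\chi')\notin K\text{ has }[\psi']\subseteq[\psi]\text{ and }[\chi]\subseteq[\chi']\}.$$

**Definition 5.** The pair $(W,K)$ is a *sketch* for $\varphi$ if

- $|W|\le\|\varphi\|^2$ and $[\varphi]\neq\varnothing$;
- $[\psi']\ne\varnothing$ for each subformula $\mathsf{Kh}_s(\psi',\chi')\notin K$;
- $[\chi]\neq\varnothing$ for each active $\mathsf{Kh}_t(\psi,\chi)$.

**Proposition 2.** *A formula is satisfiable iff it has a sketch in which the problems of all active formulas have solutions. Solutions $X_\kappa$ give a model with state set $W$ and at most $1+\sum_\kappa|X_\kappa|$ plans, all of length one. The same holds for models with a shared repertoire and total solutions.*

*Proof.* (⇒) Given a model, let $K$ consist of the true $\mathsf{Kh}$-subformulas. Choose a state in each non-empty extension of a subformula, and one in each non-empty difference of two such extensions. Let $W$ consist of their valuations. Emptiness of extensions and inclusions between them are then the same in $W$ as in the model.

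Every group has a class, so a $\mathsf{Kh}$-formula with an empty precondition is true. A strongly executable plan has an outcome, so an active formula has a non-empty goal. Hence $(W,K)$ is a sketch.

Let $\pi$ witness an active $\kappa$. If $\pi$ included an $s$-class with $s\in N_\kappa$, that class would witness a formula outside $K$. So the frame of the model solves the problem of $\kappa$.

(⇐) Form the disjoint union of the solutions, together with one more point that is a singleton class for every agent. Identify the points with actions. If $x$ is in the solving class $\pi_\kappa$ of $\kappa=\mathsf{Kh}_t(\psi,\chi)$, put $R_x:=[\psi]\times[\chi]$. All other actions have the empty relation.

We show by induction that every subformula has the extension prescribed by the sketch. A member $\kappa$ of $K$ is either vacuously true or witnessed by $\pi_\kappa$. Suppose that $\mathsf{Kh}_s(\psi',\chi')\notin K$ had a witness $\pi'$. Since $[\psi']\neq\varnothing$, all its plans have non-empty relations. It lies in one part of the disjoint union, so $\pi'\subseteq\pi_\kappa$ for some $\kappa=\mathsf{Kh}_t(\psi,\chi)$. Executability gives $[\psi']\subseteq[\psi]$, and success gives $[\chi]\subseteq[\chi']$. Thus $s\in N_\kappa$, contrary to the choice of $\pi_\kappa$. ∎

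## 3 The cost of nested groups

### 3.1 Shared repertoires

We begin with a way of building frames in which two points are related only when we intend them to be. Let $T$ be a finite set of terms that contains $\mathsf{Agt}$ and is closed under subterms. When a separation problem is given, $T$ is the least such set containing its groups.

**Definition 6 (Networks).** A *label* is a set $\lambda\subseteq T$ such that, for terms in $T$,

- $u\sqcap v\in\lambda$ iff $u,v\in\lambda$;
- $u\sqcup v\in\lambda$ whenever $u\in\lambda$ or $v\in\lambda$.

A *network* is an undirected graph whose edges, called *links*, carry labels. It is built from a single point by a finite or infinite sequence of the following steps.

- **(N1)** Add a new point and one link joining it to an old point.
- **(N2)** Choose a link $xy$, with label $\lambda$. Add a path from $x$ to $y$ with new inner points. The path must consist of three consecutive non-empty segments, the labels on each segment must have the same intersection $\mu$, and $\mu\subseteq\lambda$.

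Let $\Lambda(p,q)$ be the set of $u\in T$ such that some walk from $p$ to $q$, possibly empty, has $u$ in all its labels.

Note that $T$ is a label and that labels are closed under intersection.

**Lemma 1.** *In a network, every $\Lambda(p,q)$ is a label.*

*Proof.* Neither step changes $\Lambda$ on old pairs: in (N2), a passage along the new path can be replaced by the link $xy$. So it suffices to check the new pairs after each step. If (N1) attaches $q$ to $x$ with label $\lambda$, then $\Lambda(p,q)=\Lambda(p,x)\cap\lambda$ for old $p$.

Consider (N2). For two points on the new path, let $\langle p,q\rangle$ be the intersection of the labels between them. This label includes $\mu$, and it equals $\mu$ if a whole segment lies between $p$ and $q$.

If $p$ is old and $q$ is new, then
$$\Lambda(p,q)=\big(\Lambda(p,x)\cap\langle x,q\rangle\big)\cup\big(\Lambda(p,y)\cap\langle q,y\rangle\big).$$
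A whole segment lies on one side of $q$, so by symmetry assume $\langle q,y\rangle=\mu$. Since $\mu\subseteq\lambda$ and $\mu\subseteq\langle x,q\rangle$, the second set is included in the first, which is a label.

If both points are new and $p$ comes first, then
$$\Lambda(p,q)=\langle p,q\rangle\cup\big(\langle x,p\rangle\cap\Lambda(x,y)\cap\langle q,y\rangle\big).$$
Both sets are labels including $\mu$. The two points cut at most two of the three segments, so one of the two sets equals $\mu$. The union is then the other set. ∎

Given a set $\mathrm{Av}(x)$ of agents for each point $x$, a network becomes a frame by setting
$$x\sim_iy\quad\text{iff}\quad i\in \mathrm{Av}(x)\cap \mathrm{Av}(y)\cap\Lambda(x,y).$$

**Lemma 2.** *In this frame, $x\sim_uy$ implies $u\in\Lambda(x,y)$, for all $u\in T$.*

*Proof.* Use induction on $u$. Agents are immediate, and meets follow from Lemma 1. If $x\sim_{v\sqcup w}y$, then $x$ and $y$ are joined by steps in $\sim_v$ or $\sim_w$. By the induction hypothesis and Lemma 1, $v\sqcup w\in\Lambda(p,q)$ for each step $(p,q)$. Concatenate the corresponding walks. ∎

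The next statement is a quantitative form of the results in [9, 14].

**Proposition 3.** *The problem $(t,N)$ has a total solution iff $s\not\le t$ for all $s\in N$. In that case it has one with at most $1+|N|\cdot6^h$ points, where $h$ bounds the height of the terms in $N$.*

*Proof.* If $s\le t$, then every $t$-class of a total frame includes an $s$-class.

For the converse, let ${\uparrow}u:=\{w\in T\mid u\le w\}$, which is a label. Start with a point $o$. For each $s\in N$, attach a new point $y_s$ to $o$ by a link labelled ${\uparrow}s$, and *process* $s$ on that link. A term $u$ is processed on a link $xy$ as follows.

- If $u$ is an agent, do nothing.
- If $u=v\sqcap w$, process $v$ and $w$ on $xy$.
- If $u=v\sqcup w$, add a path of six links between $x$ and $y$, labelled alternately ${\uparrow}v$ and ${\uparrow}w$. Process $v$ or $w$, respectively, on each new link.

Whenever $u$ is processed on a link, the label of that link includes ${\uparrow}u$. Since ${\uparrow}v\cap{\uparrow}w={\uparrow}(v\sqcup w)$, the third case is an instance of (N2).

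We can ensure that only terms $u\not\le t$ are processed on links at $o$. This holds initially. If $v\sqcap w\not\le t$, then $v\not\le t$ and $w\not\le t$. If $v\sqcup w\not\le t$, then one of $v,w$ is not below $t$, and we use it for the link of the new path at $o$. Consequently no link at $o$ has $t$ in its label.

Put $\mathrm{Av}(x):=\mathsf{Agt}$ everywhere. By Lemma 2, $\{o\}$ is a $t$-class. By induction on $u$, processing $u$ on $xy$ makes $x\sim_uy$ true. So $o\sim_sy_s$ for all $s\in N$, and $\{o\}$ is a solving class. Finally, processing a term of height at most $h$ adds at most $6^h-1$ points, because $5+6(6^{h-1}-1)=6^h-1$. ∎

**Theorem 1.** *If $\varphi$ has a model with a shared repertoire, then it has one with at most $\|\varphi\|^2$ states and $2^{O(\|\varphi\|)}$ plans. Satisfiability over such models is NP-complete, even with the agents as part of the input.*

*Proof.* The bounds follow from Propositions 2 and 3. To decide satisfiability, guess a sketch and test the condition of Proposition 3 for each active formula. Whitman's recursion for $s\le t$, evaluated once for each pair of subterms, takes polynomial time [8, 17]. Hardness holds already for propositional formulas. ∎

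### 3.2 An exponential lower bound

**Definition 7 (Towers).** A *tower of height $n$* consists of terms $a_j,c_j,e_j$ for $1\le j\le n$, such that $a_j\le e_j$, $c_j\le e_j$ and $e_1\le\dots\le e_n$. It determines $s_1:=c_1$, $t_1:=a_1$ and, for $j\ge2$,
$$s_j:=c_j\sqcap(a_j\sqcup s_{j-1}),\qquad t_j:=a_j\sqcup\big(e_{j-1}\sqcap(a_j\sqcup c_j\sqcup t_{j-1})\big).$$

The definitions give $s_j\le e_j$ and $t_j\le e_j$, and hence $t_{j-1}\le t_j$.

**Lemma 3 (Doubling).** *In any frame, if $x\ne y$, $x\sim_{s_j}y$ and $x\not\sim_{t_j}y$, then the $e_j$-class of $x$ has at least $2^j$ points.*

*Proof.* For $j=1$, the class contains $x$ and $y$.

Let $j\ge2$. Then $x\sim_{c_j}y$, and there is a path from $x$ to $y$ whose steps join distinct points and belong to $\sim_{a_j}$ or $\sim_{s_{j-1}}$. The whole path lies in the $e_j$-class of $x$.

Call a step *critical* if it belongs to neither $\sim_{a_j}$ nor $\sim_{t_{j-1}}$. A critical step belongs to $\sim_{s_{j-1}}$, so its ends lie in one $e_{j-1}$-class. This class has at least $2^{j-1}$ points by the induction hypothesis, and it is included in the $e_j$-class of $x$. It suffices to find critical steps in two different $e_{j-1}$-classes.

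Non-critical steps belong to $\sim_{t_j}$, so some step is critical. Let $p$ be the start of the first critical step and $q$ the end of the last one. Go from $p$ back along the path to $x$, then to $y$ by $\sim_{c_j}$, and then back along the path to $q$. This shows
$$p\sim_{a_j\sqcup c_j\sqcup t_{j-1}}q.$$
If all critical steps lay in one $e_{j-1}$-class, we would also have $p\sim_{e_{j-1}}q$, and so $p\sim_{t_j}q$. The steps before $p$ and after $q$ are non-critical, so $x\sim_{t_j}y$ would follow. This is a contradiction. ∎

The bound is attained. On $X_n:=\{0,\dots,2^n-1\}$, call the intervals $[k2^j,(k+1)2^j-1]$ the *$j$-blocks*, and call their first and last elements their *ends*. We define equivalence relations on $X_n$ by listing their non-singleton classes.

| Relation | Non-singleton classes |
|---|---|
| $E_j$ | the $j$-blocks |
| $F_j$ | one class, containing the ends of all $j$-blocks |
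| $A$ | $\{1,2\},\{3,4\},\dots,\{2^n-3,2^n-2\}$ |

Then $E_1\subsetneq\dots\subsetneq E_n$ and $F_1\supsetneq\dots\supsetneq F_n$. Put $A_j:=E_j\cap A$ and $C_j:=E_j\cap F_j$. In each $j$-block, $C_j$ pairs the two ends, and $A_j$ pairs off the remaining points.

**Lemma 4.** *If $a_j,c_j,e_j$ take the values $A_j,C_j,E_j$ for all $j$, then $s_j$ takes the value $C_j$ and $t_j$ takes the value $A_j$.*

*Proof.* This is immediate for $j=1$. For $j\geq 2$, let a $j$-block have halves $[x,x']$ and $[y',y]$. Then $x\,C_{j-1}\,x'\,A_j\,y'\,C_{j-1}\,y$. So $C_j$ is included in the join of $A_j$ and $C_{j-1}$, which gives the value of $s_j$.

The union $A_j\cup C_j$ is already an equivalence relation, and it includes $A_{j-1}$. Its intersection with $E_{j-1}$ is $A_{j-1}$. This gives the value of $t_j$. ∎

**Proposition 4.** *For every tower, each model of $\mathrm{Sep}(s_n\sqcap t_n,\{s_n\})$ has at least $2^n$ plans. For a suitable tower over $2n$ agents, the formula has size $O(n)$ and has a model with exactly $2^n$ plans.*

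*Proof.* In a model, take a point $x$ of a solving class. Then $x\in P_{s_n}$, and its $s_n$-class contains a point $y$ outside the solving class. Thus $x\ne y$ and $x\not\sim_{t_n}y$, so Lemma 3 applies.

For the second claim, let the $a_j$ and $c_j$ be distinct agents. Put $e_1:=a_1\sqcup c_1$ and $e_j:=e_{j-1}\sqcup a_j\sqcup c_j$. Interpret the agents by $A_j$ and $C_j$. Then $e_j$ takes the value $E_j$, since $A_j$ and $C_1$ together connect each $j$-block. By Lemma 4, $\{0\}$ is an $(s_n\sqcap t_n)$-class, whereas the $s_n$-class of $0$ is $\{0,2^n-1\}$. Apply Proposition 1. ∎

To use only three agents and keep the formula short, we need long chains of short terms. Write $u<v$ if $u\le v$ and $v\not\le u$.

**Lemma 5.** *For $n\ge2$, there is a strictly increasing chain of $n$ terms in six variables, each of length $O(\log n)$, with $O(n)$ distinct subterms in total.*

*Proof.* Use the variables $l,r,d,m_0,m_1,z$. For $k\in\{0,1\}$ put
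$$q_k(x):=l\sqcap\big(d\sqcup(r\sqcap(m_k\sqcup x))\big).$$
Define terms indexed by binary words:
$$g_\epsilon:=z,\qquad g_{0w}:=z\sqcap q_0(g_w),\qquad g_{1w}:=z\sqcup q_1(g_w).$$
We have $g_{0w}\le z\le g_{1w'}$, and each $q_k$ is monotone. So the words of a given length, in lexicographic order, index an increasing chain. Words of length $\lceil\log_2n\rceil$ give the required bounds.

For strictness, we find a lattice in which these terms have different values. Let $U$ be the vector space over $\mathbb F_2$ with a basis $(b_\xi)$ indexed by the rationals in $[0,1)$. Let $U_\rho$ be spanned by the $b_\xi$ with $\xi<\rho$, and let $M_k$ be the linear map $b_\xi\mapsto b_{(k+\xi)/2}$. In the lattice of subspaces of $U\oplus U$, take
$$l=U\oplus0,\quad r=0\oplus U,\quad d=\{(v,v)\mid v\in U\},$$
$$m_k=\{(v,M_kv)\mid v\in U\},\quad z=U_{1/2}\oplus0.$$
For a subspace $Y\subseteq U$, we get $r\cap(m_k+(Y\oplus0))=0\oplus M_kY$, and hence $q_k(Y\oplus0)=M_kY\oplus0$. By induction, $g_w$ takes the value $U_\rho\oplus0$, where $\rho$ has binary expansion $0.w1$. These values are distinct. ∎

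We use two classical facts.

- *Amalgamation* [10]. Given an isomorphism between a sublattice of $L_1$ and a sublattice of $L_2$, both lattices embed in a third one so that corresponding elements are identified.
- *Three generators* [17]. Every finitely generated free lattice embeds in the free lattice on three generators.

**Theorem 2.** *For every $n\ge2$ there is a formula*
$$\varphi_n=\mathsf{Kh}_{s_n\sqcap t_n}(\top,\top)\wedge\neg\mathsf{Kh}_{s_n}(\top,\top)$$
*over three agents, of size $O(n)$ and length $O(n\log n)$, with the following properties. It has a one-state model with a finite shared repertoire. Each of its models, whatever the repertoires, has at least $2^n$ plans.*

*Proof.* By Lemma 5, take chains $e_1<\dots<e_n$ and $f_1>\dots>f_n$ over disjoint sets of six variables. With a thirteenth variable $a$, put $a_j:=e_j\sqcap a$ and $c_j:=e_j\sqcap f_j$. This is a tower. The term $s_{j-1}$ occurs once in the definition of $s_j$, and $t_{j-1}$ occurs once in that of $t_j$. So $s_n$ and $t_n$ have size $O(n)$ and length $O(n\log n)$.

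We claim that $s_n\not\le t_n$. A chain is a sublattice. We can therefore amalgamate the lattice of equivalence relations on $X_n$ with the free lattice on the first six variables, identifying $E_j$ with $e_j$. Amalgamate the result with the free lattice on the other six variables, identifying $F_j$ with $f_j$. Interpret $a$ by $A$. In the resulting lattice, $a_j,c_j,e_j$ take the values $A_j,C_j,E_j$. By Lemma 4, $s_n$ and $t_n$ take the values $C_n$ and $A_n$. Since $C_n\not\subseteq A_n$, the claim holds.

Now fix an embedding of the free lattice on thirteen generators into the one on three. Replace each variable by a term for its image. This substitution does not depend on $n$, so it preserves the bounds. It also preserves both $\le$ and $\not\le$. We obtain a tower over three agents with $s_n\not\le s_n\sqcap t_n$. Propositions 3 and 1 give the model, and Proposition 4 gives the lower bound. ∎

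**Remark 1.** Presenting each class by an automaton, as in [6], does not avoid the bound. Call two plans *twins* if each of the three agents either lacks both or confuses them. Let $\rho$ choose one representative from each set of twins. Induction on $u$ shows that $x\sim_uy$ iff $\rho(x)\sim_u\rho(y)$ in the frame of representatives.

The points $x,y$ in the proof of Proposition 4 are not twins, since $x\sim_{t_n}x$ and $x\not\sim_{t_n}y$. By Lemma 3 there are at least $2^n$ representatives. If each agent has at most $k$ classes, there are at most $(k+1)^3$ representatives. So some agent has at least $2^{n/3}-1$ classes.

**Corollary 1.** *The least size of a lattice identity that holds for the equivalence relations on $m$ points, but not in all lattices, is $\Theta(\log m)$. There is such an identity in three variables with size $O(\log m)$ and length $O(\log m\log\log m)$.*

*Proof.* Take the least $n\geq2$ with $2^n>m$ and the terms of Theorem 2. By Lemma 3, $s_n\sqcap t_n=s_n$ holds on $m$ points. Conversely, Proposition 3 refutes any non-trivial identity of size $k$ on at most $1+6^k$ points. Adding isolated points preserves the failure. ∎

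### 3.3 Comparing flat groups and nested groups

In a frame, write $\mathrm{Av}(x):=\{i\mid x\in P_i\}$. For a non-empty set $G$ of agents, write $\sqcap G$ and $\sqcup G$ for the corresponding flat groups.

**Proposition 5.** *A solvable problem $(t,N)$ whose groups are all flat has a solution with at most $1+|N|+|\mathsf{Agt}|^2$ points.*

*Proof.* Let $\pi$ be a solving class in some frame. In the new frame, each $\sim_i$ will relate all points of $P_i$. So we only need to say which agents have which points.

**Case $t=\sqcap G$ with $|G|\ge2$.** Keep one point $x\in\pi$, with its set $\mathrm{Av}(x)$. For each $s\in N$ with $x\in P_s$, add a point $y_s$. If $s=\sqcap H$, put $\mathrm{Av}(y_s):=H$. Here $G\not\subseteq H$, since otherwise the original $s$-class of $x$ would be included in $\pi$. If $s=\sqcup H$, give $y_s$ to a single agent in $H\cap\mathrm{Av}(x)$. In both cases $x\sim_sy_s$ and $y_s\notin P_t$. So $\{x\}$ is a solving class.

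**Case $t=\sqcup G$, including a single agent.** Take a point $\omega$ with $\mathrm{Av}(\omega):=\mathsf{Agt}\setminus G$. The other points are the sets $B$ of at most two agents such that $B$ meets $G$ and $B\subseteq\mathrm{Av}(x)$ for some $x\in\pi$. Put $\mathrm{Av}(B):=B$. These sets form the new $P_t$, which is non-empty. It suffices to show that $B\sim_s\omega$ whenever $s\in N$ and $B\in P_s$. Fix $x_0\in\pi$ with $B\subseteq\mathrm{Av}(x_0)$.

- If $s=\sqcap H$, then $H\subseteq B$. The $s$-class of $x_0$ leaves $\pi$, so $H$ is disjoint from $G$. Hence $B\sim_s\omega$.
- If $s=\sqcup H$, choose $i_0\in B\cap H$. If $i_0\notin G$, then $B\sim_{i_0}\omega$. Otherwise, take a path $x_0\sim_{i_1}x_1\sim_{i_2}\cdots$ that uses agents of $H$ and leaves $\pi$. Let $i_r$ be its first agent outside $G$. Then $x_0,\dots,x_{r-1}\in\pi$, so $B_k:=\{i_k,i_{k+1}\}$ is a point for each $k<r$. We get $B\sim_{i_0}B_0\sim_{i_1}\cdots\sim_{i_{r-1}}B_{r-1}\sim_{i_r}\omega$. ∎

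**Theorem 3.** *A satisfiable formula has a model of polynomial size if all its groups are flat, or if there are at most two agents. Satisfiability for flat groups is NP-complete, even with the agents as part of the input.*

*Proof.* With two agents $i,j$, every group is equivalent to one of $i$, $j$, $i\sqcap j$ and $i\sqcup j$. So Propositions 2 and 5 give both size claims. For membership in NP, guess a sketch and small solutions. The relations $\sim_u$ of a finite frame can be computed bottom-up in polynomial time. Hardness is again propositional. ∎

### 3.4 Complexity

With different repertoires, the criterion of Proposition 3 no longer characterizes solvability. For example, $(i,\{i\sqcap j\})$ is solved by giving $i$ a plan that $j$ lacks. Theorem 2 also rules out guessing a polynomial model. We instead record only the kinds of links that a solution needs.

Fix $(t,N)$. A *node* is a set of agents together with a flag, *in* or *out*. Write $\alpha\Vdash u$ if $u$ is true when $\sqcap,\sqcup$ are read as conjunction and disjunction, and exactly the agents of $\alpha$ are true. In any frame, $x\in P_u$ iff $\mathrm{Av}(x)$ makes $u$ true in this sense.

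**Definition 8 (Certificates).** An *arc* $(\alpha,\lambda,\beta)$ is an undirected edge, possibly a loop, between nodes $\alpha$ and $\beta$, with a label $\lambda$. Every agent in $\lambda$ must belong to both nodes. If $t\in\lambda$, the two flags must agree. A *certificate* is a set $H$ of arcs such that:

- **(C1)** Some in-node $\alpha$ occurring in $H$ has $\alpha\Vdash t$.
- **(C2)** If an in-node $\alpha$ occurs in $H$, $s\in N$ and $\alpha\Vdash s$, then some arc of $H$ with $s$ in its label joins $\alpha$ to an out-node.
- **(C3)** If $(\alpha,\lambda,\beta)\in H$ and $u\sqcup v\in\lambda$, then $H$ has a non-empty walk from $\alpha$ to $\beta$ in which every label contains $u$ or $v$, and the intersection of the labels is included in $\lambda$.

**Proposition 6.** *A separation problem has a solution iff it has a certificate.*

*Proof.* (⇒) Let $\pi$ be a solving class. Give a point $x$ the node $\alpha_x$ consisting of $\mathrm{Av}(x)$ and the flag *in* iff $x\in\pi$. Let $H$ consist of the triples
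$$(\alpha_x,\ \{u\in T\mid x\sim_uy\},\ \alpha_y)$$
for all points $x,y$. These are arcs. Conditions (C1) and (C2) hold because $\pi$ is a solving class. For (C3), take a path witnessing $x\sim_{u\sqcup v}y$. By transitivity, a term that relates the ends of every step also relates $x$ and $y$.

(⇐) We build a network whose points are copies of nodes and whose links are copies of arcs in $H$. Start with a copy $o$ of the node in (C1). There are two kinds of tasks.

- For a point whose node $\alpha$ is in, and $s\in N$ with $\alpha\Vdash s$, attach a copy of the arc from (C2), leading to a new point. This is a step (N1).
- For a link $xy$ and a term $u\sqcup v$ in its label, take the walk from (C3) and run it forwards, backwards and forwards again. Add a copy of the result as a path from $x$ to $y$ with new inner points. This is a step (N2).

Each step creates finitely many tasks, so a queue ensures that every task is eventually done. Make the resulting countable network into a frame, with $\mathrm{Av}(x)$ given by the node of $x$.

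If a term belongs to the label of a link $xy$, then it relates $x$ and $y$. This follows by induction on the term, using the definition of an arc for agents, the definition of a label for meets, and the second task for joins.

We have $o\in P_t$. By Lemma 2 and the condition on flags, all points in its $t$-class are in. By the first task, for $s\in N$, every $s$-class containing an in-point also contains an out-point. So the $t$-class of $o$ is a solving class. ∎

For $u\sqcup v\in T$, let $H_{u,v}$ be the graph formed by the arcs of $H$ whose labels contain $u$ or $v$. A walk can visit every arc of a connected component. So the walk required by (C3) exists iff

> (∗) $\alpha$ and $\beta$ lie in one component of $H_{u,v}$, and the intersection of all labels in that component is included in $\lambda$.

In particular, certificates can be checked in time polynomial in $|H|$ and $|T|$.

**Proposition 7.** *A solvable problem has a certificate with $O(2^{|\mathsf{Agt}|}\,|T|^2)$ arcs.*

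*Proof.* Take any certificate $H$. Keep one arc for (C1) and one for each instance of (C2). For each $u\sqcup v\in T$ and each component of $H_{u,v}$, also keep

- a spanning tree, or one loop if the component has a single node;
- for each $w\in T$ missing from some label of the component, one arc of the component whose label omits $w$.

There are $2^{|\mathsf{Agt}|+1}$ nodes, which gives the bound. Conditions (C1) and (C2) still hold. Each component keeps its nodes, stays connected and has the same intersection of labels. Hence (∗) holds for all remaining arcs. ∎

**Theorem 4.** *For every fixed set of agents, satisfiability over all models is NP-complete.*

*Proof.* Guess a sketch and, for each active formula, a certificate of the size given by Proposition 7. Correctness follows from Propositions 2 and 6. Hardness is propositional. ∎

We finally show that the set of agents has to be fixed in this theorem, unless NP equals ExpTime.

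**Theorem 5.** *With the agents as part of the input, satisfiability over all models is ExpTime-complete. Hardness holds already for the formulas $\mathrm{Sep}(g,N)$ with $g$ a single agent.*

*Proof.* **Upper bound.** We use elimination in the style of Pratt [13]. Given a separation problem, start with all $2^{O(|T|)}$ arcs. Repeatedly delete any arc violating (C3), and all arcs at any node violating (C2). Every certificate remains included in the current set. So a certificate exists iff the final set satisfies (C1). There are exponentially many sketches, and we try each of them.

**Lower bound.** It is ExpTime-hard to decide whether a basic modal formula $\gamma$ is true at all states of some Kripke model [5]. Write $\gamma$ with $\neg,\vee,\Diamond$, and consider bit vectors $z$ indexed by its subformulas. Let the propositional formula $\eta(z)$ say that $z$ respects the connectives and that $z_\gamma=1$. For each subformula $\Diamond\delta$, put
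$$\theta_\delta(z,z'):=\eta(z')\wedge\Big(z_{\Diamond\delta}\to\big(z'_\delta\wedge\bigwedge_{\Diamond\xi}(z'_\xi\to z_{\Diamond\xi})\big)\Big).$$
Call a non-empty set $Z$ of vectors satisfying $\eta$ *closed* if, for all $z\in Z$ and all $\delta$, some $z'\in Z$ satisfies $\theta_\delta(z,z')$.

A closed set exists iff $\gamma$ holds throughout some Kripke model. In one direction, take the vectors realized in the model. In the other, take $Z$ as the set of states, and let $z$ see $z'$ when $z'_\xi\le z_{\Diamond\xi}$ for all $\Diamond\xi$. Induction shows that a subformula $\xi$ holds at $z$ iff $z_\xi=1$.

A plan will store two vectors, in *registers* $0$ and $1$, through the set of agents who have it. Besides $g$, take agents $p^b_\xi$ and $\bar p^b_\xi$ for each $b\in\{0,1\}$ and each subformula $\xi$. A propositional formula about the registers becomes a group as follows: put it in negation normal form, replace literals by these agents, and replace $\wedge,\vee$ by $\sqcap,\sqcup$. Let $\hat\eta$ be the group for $\eta$ applied to register $0$. Let $\hat\theta^b_\delta$ be the group for $\theta_\delta$ applied to registers $b$ and $1-b$, in that order. Put
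$$\mathrm{Full}^b:=\sqcap_\xi\,(p^b_\xi\sqcup\bar p^b_\xi),\qquad \mathrm{Same}^b:=\sqcap_\xi\,\big((g\sqcap p^b_\xi)\sqcup(g\sqcap\bar p^b_\xi)\big).$$
The set $N$ consists of the following groups, for all $b,\xi,\delta$:

1. $g\sqcap p^b_\xi\sqcap\bar p^b_\xi$;
2. $g\sqcup(\mathrm{Full}^0\sqcap\hat\eta)$;
3. $\mathrm{Same}^b\sqcup(\mathrm{Full}^{1-b}\sqcap\hat\theta^b_\delta)$.

The construction takes polynomial time. By Proposition 1, it remains to show that $(g,N)$ has a solution iff a closed set exists.

(⇒) Let $\pi$ be a solving class. By (1), no point of $\pi$ is available to both $p^b_\xi$ and $\bar p^b_\xi$. Thus each point of $\pi\cap P_{\mathrm{Full}^b}$ stores a well-defined vector in register $b$. Such a point belongs to $P_{\mathrm{Same}^b}$. Every point in its $\mathrm{Same}^b$-class stores the same vector there, because steps of $g\sqcap p^b_\xi$ and $g\sqcap\bar p^b_\xi$ stay in $\pi$ and preserve bit $\xi$.

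The groups (2) and (3) have the form $u\sqcup v$ with $u\le g$. For $x\in\pi\cap P_u$, the $u$-class of $x$ is included in $\pi$. It must meet $P_v$, since otherwise it would be a $(u\sqcup v)$-class inside $\pi$.

For (2), this gives a point of $\pi$ storing a vector that satisfies $\eta$. For (3), it shows that whenever $z$ is stored in register $b$ by a point of $\pi$, some point of $\pi$ stores both $z$ in register $b$ and a vector $z'$ with $\theta_\delta(z,z')$ in the other register. Hence the stored vectors that satisfy $\eta$ form a closed set.

(⇐) Let $Z$ be closed, and put $\pi:=Z\times Z$. Make each $x\in\pi$ available exactly to $g$ and to the agents describing its two vectors. Add a copy $x^*$, available to the same agents except $g$. Let each $\sim_i$ relate all points of $P_i$. Then $\pi$ is a $g$-class. By induction, $x\sim_vx^*$ whenever $x\in \pi\cap P_v$ and $g$ does not occur in $v$.

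The groups (1) have no classes. For a group $u\sqcup v$ of the form (2) or (3), each $x\in\pi$ is $u$-related to some $y\in\pi\cap P_v$. For (2), take $y=x$. For (3), keep register $b$ and use closedness to choose the other register. Then $x\sim_{u\sqcup v}y^*$ and $y^*\notin\pi$. So $\pi$ is a solving class. ∎

## 4 Final Remarks

In [1], membership in NP is derived from the polynomial model property. For the groups studied here, the two results have different limits. Polynomial models exist for flat groups and for two agents. Three agents with nested groups can require exponentially many plans, even in a formula with only two modalities. Membership in NP extends further, to every fixed set of agents and to arbitrarily many agents with a shared repertoire. When nesting, unboundedly many agents and different repertoires are all allowed, the problem becomes ExpTime-complete.

**Future work.** Three questions are left open. First, Theorems 1 and 2 match in terms of size, but in terms of length $\ell$ they leave a gap between $2^{\Omega(\ell/\log \ell)}$ and $2^{O(\ell)}$ plans. Second, the construction in Proposition 6 may produce infinitely many plans. We have not bounded the number of plans needed for nested groups with different repertoires. Third, we have not given an axiom system. The proof of Theorem 5 indicates that such a system must also capture reasoning about which agents have which plans.
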